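# Near-Optimal Active Classification with Binary Labels on Gaussian Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian random field (GRF) on a weighted graph gives a prior for node classification, in which the class of a node is the sign of the field. Existing guarantees for active learning on GRFs concern the predictive variance of the field under real-valued observations. In classification, however, a query returns only a class and the loss is the error rate. We give a polynomial-time algorithm for this problem on every GRF with $n$ nodes and arbitrary query costs. Its expected query cost plus error rate is at most $\mathrm{polylog}(n/\varepsilon)$ times that of the Bayes-optimal fully sequential policy, plus $\varepsilon$. It uses $O(\log(n/\varepsilon)/\log\log(n/\varepsilon))$ batches, each chosen greedily for a new supermodular criterion. The main step is to show that this criterion bounds the error of every adaptive policy from below. For a single batch, we also show that a weighted vote of the binary labels is within a factor 6 of the best classifier that sees real values.

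## 1 Introduction

In active learning on a graph, edge weights record similarities between instances. A learner pays to see the classes of some nodes and predicts the rest. Zhu, Lafferty and Ghahramani [2] introduced GRFs for this task and chose queries by looking one step ahead at the classification error. Ji and Han [3] replaced the error by the total predictive variance, the V-optimality criterion.

Ma, Garnett and Schneider [1] proved that the reduction in this variance is submodular, so greedy selection obtains a $1-1/e$ fraction of the best reduction (see also [4]). Mussmann [5] recently bounded the remaining variance of greedy selection in Bayesian linear regression. These are guarantees for regression, where the variance does not depend on the answers and adaptivity is useless. The model in which only the sign of the field is observed is standard [6], but we know of no subpolynomial approximation guarantee for active learning in it.

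General Bayesian active learning does compare with the optimal adaptive policy [7, 8, 9]. Its ratios grow with the logarithm of the number of hypotheses, or of the inverse of the smallest prior probability. Under a GRF all $2^n$ labelings are possible, so these ratios are at least linear in $n$. Another direction bounds queries or errors in terms of the cut of a worst-case labeling [10, 11], and does not compare with the Bayes-optimal policy.

In this paper we approximate the Bayes-optimal policy within a polylogarithmic factor on every GRF. The problem cannot be replaced by a single batch or by its real-valued version, since either change moves the optimum by a polynomial factor (§5).

Binary labels carry two kinds of evidence about a node. Distant labels act together as a noisy measurement, whose precision is an effective conductance. Nearby labels usually all agree, and what matters is the small probability that they are all misleading. Our criterion is the product of one term for each kind. We prove that every adaptive policy with small error must collect one of the two. Rerunning the optimal policy on perturbed posterior samples then shows that a cheap batch exists, and submodularity lets us find one. Building a solution from sampled scenarios is an idea from stochastic optimization [12, 13], and the greedy analysis is classical [14].

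## 2 Gaussian Random Fields and the Active Classification Problem

### 2.1 The GRF model with binary labels

Let $L$ be an $n\times n$ positive definite matrix with nonpositive off-diagonal entries, where $n\ge2$. Examples are a regularized graph Laplacian and a Laplacian with one node deleted. The field is $f\sim\mathcal N(0,L^{-1})$, and the label of node $s$ is $y_s=\operatorname{sign}f_s$.

Rescaling coordinates changes neither the labels nor the sign pattern of $L$, so we assume $\operatorname{Var}f_s=1$. We also assume that the graph is connected, since its components are independent problems. Probit label noise is included: a noisy label of $s$ is the label of a new leaf attached to $s$.

### 2.2 Risk minimization for classification

We are given a pool $\mathcal P$ of nodes with costs $c_s>0$, and test weights $w_v\ge0$ with $\sum_vw_v=1$. A *policy* $\pi$ queries labels in $\mathcal P$ one at a time, using earlier answers and independent coins. It stops with a queried set $S$ and outputs predictions $\hat y$. Its risk is

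$$R(\pi)=\mathbb E\Big[\sum_{s\in S}c_s+\sum_v w_v\mathbf 1\{\hat y_v\ne y_v\}\Big],\qquad R_*=\min_\pi R(\pi).\tag{1}$$

### 2.3 The field seen from one node

Fix a node $v$. The following notation depends on $v$. Write

$$T=f_v,\qquad x_s=f_s/\operatorname{Corr}(f_s,f_v)=T+\xi_s,\qquad \sigma_s^2=\operatorname{Var}\xi_s,\qquad B_\rho=\{s:\sigma_s\le\rho\}.$$

All correlations are positive, so $y_s=\operatorname{sign}(T+\xi_s)$. The vector $\xi$ is independent of $T$, and $\xi_v=0$. Let $G$ be the covariance of its other coordinates.

Call a covariance matrix a *potential* if its inverse has nonpositive off-diagonal entries and nonnegative row sums. The matrix $G$ is a potential. Indeed, let $D$ be the diagonal matrix of correlations with $f_v$, and let $L'$ be $L$ without row and column $v$. Then $G^{-1}=DL'D$ and $(L'D\mathbf 1)_s=-L_{sv}\ge0$.

For a set $F\not\ni v$, define

$$e_F=G_{FF}^{-1}\mathbf 1,\qquad \operatorname{cap}(F)=\mathbf 1^Te_F,\qquad H_F=G_{\cdot F}G_{FF}^{-1}.$$

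The *capacity* $\operatorname{cap}(F)$ is the precision with which the real values $x_F$ measure $T$. The rows of $H_F$ are regression weights. We use the same notation for other potentials.

## 3 A Supermodular Criterion and Bounds for Greedy Batches

Fix $\varepsilon\in(0,1)$ and a sufficiently large absolute constant $C_0$. Put

$$m=\lceil C_0\log(n/\varepsilon)\rceil,\qquad \ell=m^2.$$

A *scale* is a number $\Delta\in\{1,2^{-1},\dots,2^{-m}\}$. Let $g_N(\tau)=\mathbb P(\tau+\xi_s>0\text{ for all }s\in N)$. Our criterion for node $v$ at scale $\Delta$ is

$$U_{v,\Delta}(A)=\Big(\frac1t\int_{-t}^0g_{A\cap B_r}(\tau)\,d\tau\Big)\Big(1-\frac{r^2\operatorname{cap}(A\setminus B_r)}{2\ell^4}\Big)_+,\qquad r=\frac{\Delta}{\ell^9},\quad t=\frac r{\ell^7}.\tag{2}$$

The first factor is the probability that all nearby queries are positive although $f_v$ is slightly negative. The second vanishes when the distant queries have enough capacity.

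Given a queried set $S$, call a radius $\rho$ *quiet* for $v$ if the labels in $S\cap B_\rho$ agree and $\rho^2\operatorname{cap}(S\setminus B_\rho)\le\ell^4$.

### 3.1 Major results

- *Near-optimal risk.* Algorithm 1 runs in randomized time polynomial in the input size and $1/\varepsilon$. It uses $O(m/\log m)$ batches and satisfies
$$R(\text{Algorithm 1})\le O(\log^{45}(n/\varepsilon))\,R_*+\varepsilon.\tag{3}$$
Since $R_*\ge\min(1/2,\min_sc_s)$, this is a $\mathrm{polylog}(n)$ approximation whenever the costs are at least $n^{-O(1)}$. We have not optimized the exponent.

- *Budgets.* Suppose some policy has expected cost at most $k$ and error rate at most $\alpha$. Multiply the costs by $\alpha/k$ and take $\varepsilon=\alpha$. Then (3) gives expected cost $k\cdot\mathrm{polylog}(n/\alpha)$ and error rate $\alpha\cdot\mathrm{polylog}(n/\alpha)$.

- *A lower bound for all policies.* At every scale, the probability that a policy misclassifies $v$ is at least a constant times $\mathbb E[\mathbf 1\{|f_v|\le t\}U_{v,\Delta}(S)]$, up to a negligible additive term.

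**Algorithm 1: Greedy batches with binary labels.**

Start with $S=\emptyset$ and all nodes active at scale $\Delta_v=1$. While some node is active, perform a round:

1. Let $\Phi(A)=\sum_{v\text{ active}}w_vU_{v,\Delta_v}(A)$. Starting from $A=\emptyset$, add the pool node with the largest decrease of $\Phi$ per unit cost, as long as this ratio exceeds 1. Query $A\setminus S$ and set $S\leftarrow S\cup A$.
2. For each active $v$, apply the first case that holds.
   - **(a)** If $v\in S$, retire $v$ with its observed label.
   - **(b)** If both $\Delta_v/\ell$ and $\Delta_v/\ell^9$ are quiet, retire $v$ with the common label of $S\cap B_{\Delta_v/\ell}$, or with $+1$ if this set is empty.
   - **(c)** Otherwise let $\rho$ be one of these radii that is not quiet. If the labels in $S\cap B_\rho$ agree, put $F=S\setminus B_\rho$. If they do not, list $S$ by increasing $\sigma_s$, with ties broken by index. Let $F$ be what remains after deleting the longest prefix with a common label.

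     Estimate the *score* $\mathbb E[e_F\cdot\xi_F\mid\operatorname{sign}\xi_F=y_F]$, treating $F$ and $y_F$ as fixed, to within $\sqrt{\operatorname{cap}(F)}$. If the estimate exceeds $3\ell\sqrt{\operatorname{cap}(F)}$ in absolute value, retire $v$ with its sign. Otherwise set $\Delta_v$ to the largest power of two not exceeding $\operatorname{cap}(F)^{-1/2}$. If now $\Delta_v<2^{-m}$, retire $v$ with $+1$.

In case (c) we have $\operatorname{cap}(F)\ge\rho^{-2}$, either by the definition of quiet or because $F$ meets $B_\rho$. So each round divides $\Delta_v$ by at least $\ell$, and there are at most $1+m/\log_2\ell\le m$ rounds.

### 3.2 Proofs

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants independent of $C_0$. A quantity is *negligible* if it is $O(e^{-\ell/2})$. Our individual failure probabilities are $O(e^{-\ell})$, and every union bound has at most $e^{\ell/2}$ terms. We use three known facts.

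**(F1)** [15] Take a Gaussian vector whose precision matrix has nonpositive off-diagonal entries. After reweighting by any product of functions of single coordinates, increasing functions are nonnegatively correlated. Its law conditioned on a box, whose sides may be points, increases stochastically when the endpoints of the box increase.

**(F2)** [16] A standard Gaussian reweighted by a log-concave function is a 1-Lipschitz image of the standard Gaussian. In one dimension the map is nondecreasing. In particular, a $b$-Lipschitz function deviates from its mean by more than $b\sqrt{2\ell}$ with probability at most $2e^{-\ell}$.

**(F3)** [17] A Gaussian conditioned on an orthant can be sampled to inverse-polynomial total variation error in polynomial time.

The variable whose mean is the score has conditional variance at most $\operatorname{cap}(F)$, by (F2). So (F3) and a median of means give the estimate in (c) with failure probability $e^{-\ell}$.

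The first two lemmas are standard.

**Lemma 1.** *For a potential $G$, the quantities $G$, $e_F$ and $H_F$ are entrywise nonnegative, and*

$$(H_F\mathbf 1)_s=(G_{\cdot F}e_F)_s\le\min\{1,\;G_{ss}\operatorname{cap}(F)\}.$$

*The variance of coordinate $s$ explained by $F$ is at most $G_{ss}(H_F\mathbf 1)_s$. If $F\subset F'$, then $e_F=H_F^Te_{F'}$. Capacity is nondecreasing and submodular.*

*Proof.* Gaussian elimination preserves nonpositive off-diagonal entries and nonnegative row sums. Hence $G_{FF}$ is a potential and $e_F\ge0$. The bounds $G\ge0$, $H_F\ge0$ and $H_F\mathbf 1\le\mathbf 1$ are the maximum principle [1, Lemma 1 and Corollary 1].

Taking $F=\{s\}$ gives $G_{bs}\le G_{ss}$ for all $b$. This bounds both $G_{\cdot F}e_F$ and the explained variance $\sum_bH_F(s,b)G_{bs}$. Next, $H_F^Te_{F'}=G_{FF}^{-1}G_{FF'}e_{F'}=e_F$. Therefore

$$\operatorname{cap}(F\cup s)-\operatorname{cap}(F)=e_{F\cup s}(s)\,\big(1-(H_F\mathbf 1)_s\big).$$

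Both factors are nonnegative. Both decrease as $F$ grows, the first by the identity just proved and the second by the tower property. ∎

**Lemma 2.** *Let $X$ be Gaussian with a precision matrix $Q$ whose off-diagonal entries are nonpositive. Let $C$ be its covariance conditioned on a box. For $u\ge0$ we have $u-QCu\ge0$ and $0\le Cu\le Q^{-1}u$.*

*Proof.* Replace the indicator of the box $\prod_a I_a$ by $\exp(-\sum_aV_a(X_a))$, where $V_a(x)=\beta\operatorname{dist}(x,I_a)^2$. Integration by parts gives

$$(u-QCu)_a=\operatorname{Cov}(V_a'(X_a),u\cdot X).$$

This and $Cu$ are nonnegative by (F1). Let $\beta\to\infty$. Multiplying by $Q^{-1}\ge0$ gives the last inequality. ∎

Let $F$ be disjoint from $B_\rho$. Call $F$ *$\rho$-weak* if $\operatorname{cap}(F)\le2\ell^4/\rho^2$. Call a vector $z\in\mathbb R^F$ *$\rho$-regular* if

$$|e_F\cdot z|\le\ell^5/\rho\qquad\text{and}\qquad|(H_Fz)_a|\le\sigma_a^2\,\ell^5/\rho\quad\text{for all }a\in B_\rho\setminus v.$$

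A policy may use labels inside the ball to select atypical nodes outside it. The next lemma limits this bias.

**Lemma 3 (Adaptive selection).** *Fix a policy, $v$ and $\rho$, and let $F=S\setminus B_\rho$. The probability that $|T|\le\rho$, $F$ is $\rho$-weak, and $x_F$ is not $\rho$-regular is negligible.*

*Proof.* Consider first a centered Gaussian vector $X$ whose covariance $\Gamma$ is a potential, and a set $B$ on which $\Gamma_{aa}\le2\rho^2$. Condition on $X_B$. Let $b_1,b_2,\dots\notin B$ be chosen adaptively, with the value of each revealed in turn. Put $F_j=\{b_1,\dots,b_j\}$.

Regress $X_{b_j}$ on $X_B$ and $X_{F_{j-1}}$. After subtracting the $F_{j-1}$ term and rescaling, the $j$th observation is $h_j\cdot X_B+\zeta_j$. Here $h_j\ge0$ is predictable and $\zeta_j$ is conditionally standard normal. Let $\Gamma_j$ and $M_j$ be given by the usual formulas for the covariance and mean of $X_B$ given $X_{F_j}$. Then

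$$\Gamma_j^{-1}=\Gamma_{BB}^{-1}+\sum_{i\le j}h_ih_i^T,\qquad \Gamma_j^{-1}M_j=\sum_{i\le j}h_i(h_i\cdot X_B+\zeta_i).$$

Define the martingale $Y_j=\sum_{i\le j}\Gamma_ih_i\zeta_i$. It satisfies $\Gamma_j^{-1}Y_j-\Gamma_{j-1}^{-1}Y_{j-1}=h_jh_j^TY_{j-1}+h_j\zeta_j$. Summing gives

$$M_j=Y_j+\sum_{i\le j}\Gamma_jh_ih_i^T(X_B-Y_{i-1}).$$

The matrices $\Gamma_jh_ih_i^T$ are entrywise nonnegative. Their row sums add up to

$$\mathbf 1-\Gamma_je_B=H_{F_j}\Gamma_{F_jB}\,e_B\le H_{F_j}\mathbf 1\quad\text{on }B.$$

Hence

$$|M_j(a)|\le|Y_j(a)|+(H_{F_j}\mathbf 1)_a\Big(\|X_B\|_\infty+\max_i\|Y_i\|_\infty\Big).\tag{4}$$

Since $\Gamma_ih_ih_i^T\Gamma_i\preceq\Gamma_{i-1}-\Gamma_i$, the accumulated conditional variance of $Y_j(a)$ is at most the variance of $X_a$ explained by $F_j$. Fix $V>0$. By the exponential martingale inequality, except with probability $2e^{-\ell}$ we have $|Y_j(a)|\le\sqrt{2\ell V}$ whenever that explained variance is at most $V$. In particular we may assume $\max_i\|Y_i\|_\infty\le2\rho\sqrt\ell$.

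Put $\kappa=2\ell^4/\rho^2$. Apply (4) with $X=\xi$ and $B=B_\rho\setminus v$, treating $T$ as a coin. Outside a negligible event, $\|\xi_B\|_\infty\le\rho\sqrt{2\ell}$. If $F$ is weak, Lemma 1 gives $(H_F\mathbf 1)_a\le\sigma_a^2\kappa$ and explained variance at most $\sigma_a^4\kappa$. For $|T|\le\rho$ we obtain

$$|(H_Fx_F)_a|\lesssim\sigma_a^2\sqrt\ell\,(\sqrt\kappa+\rho\kappa)\lesssim\sigma_a^2\,\ell^{9/2}/\rho.$$

Now apply (4) with $X=x$ and $B=B_\rho$, using the covariance that $x$ would have if $T$ had variance $\rho^2$. This does not change the law of $x$ given $x_B$. The covariance is a potential, because its precision form is $T^2/\rho^2+(x-T\mathbf 1)^TG^{-1}(x-T\mathbf 1)$. At $a=v$, (4) reads

$$\frac{|e_F\cdot x_F|}{\operatorname{cap}(F)+\rho^{-2}}\lesssim\rho\sqrt\ell.$$

So $|e_F\cdot x_F|\lesssim\ell^{9/2}/\rho$. ∎

For disjoint sets $N$ and $F$, write $p_N(z\mid\tau)$ for the density of $x_F$ at $z$, jointly with the event $x_N>0$, given $T=\tau$. Nodes of $N$ and $F$ may be almost perfectly correlated, so $z$ can change the probability of $x_N>0$ drastically. We show that it has little effect on ratios in $\tau$.

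**Lemma 4 (Distant values barely change the odds).** *Let $N\subset B_\rho\setminus v$ satisfy $g_N(0)\ge e^{-\ell}$. Let $F$ be $\rho$-weak and let $z$ be $\rho$-regular. For $-\rho/\ell^7\le\tau\le0\le\tau'\le\rho/\ell^7$,*

$$\frac{g_N(\tau)-e^{-\ell}}6\le\frac{p_N(z\mid\tau)}{p_N(z\mid\tau')}\le\frac{6\,g_N(\tau)}{g_N(\tau')}.\tag{5}$$

*Proof.* Let $Q$ be the inverse of $G$ restricted to $N\cup F$, and split $Q\mathbf 1\ge0$ into its parts $u$ on $N$ and $u'$ on $F$. Let $H=-Q_{NN}^{-1}Q_{NF}$, which consists of the rows of $H_F$ indexed by $N$.

At any point $(\tau,z)$, let $C$ be the covariance of $x_N$ given $T=\tau$, $x_F=z$ and $x_N>0$. By Lemma 2, $K=u-Q_{NN}Cu\ge0$. Differentiating the Gaussian integral and using $e_F=u'+H^Tu$ gives

$$\nabla_z\partial_\tau\log p_N(z\mid\tau)=u'-Q_{FN}Cu=e_F-H^TK.\tag{6}$$

The middle expression is nonnegative, so $H^TK\le e_F$. Also $Q_{NN}^{-1}K\le Q_{NN}^{-1}u=\mathbf 1-H\mathbf 1$. Therefore

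$$G_{NN}K=Q_{NN}^{-1}K+HG_{FF}H^TK\le\mathbf 1.$$

Put $W=\sum_aK_a\sigma_a^2$ and $Z=\sum_aK_a\sigma_a\xi_a$. From $2\sigma_a\sigma_b\le\sigma_a^2+\sigma_b^2$ and $G_{NN}K\le\mathbf 1$ we get $\operatorname{Var}Z\le W$. Jensen's inequality for the exponential moments of $Z$ then gives

$$\mathbb E[Z\mid\xi_N>0]\le\sqrt{2W\log(1/g_N(0))}\le\sqrt{2W\ell}.$$

On the other hand, (F1) gives $\mathbb E[\xi_a\mid\xi_N>0]\ge\mathbb E[\xi_a\mid\xi_a>0]=\sqrt{2/\pi}\,\sigma_a$. So the left side is at least $\sqrt{2/\pi}\,W$, and $W\le\pi\ell$.

Let $J(z)$ be the ratio in (5), and let $z'$ also be regular. Integrate (6) over $[\tau,\tau']$ and along the segment from $z$ to $z'$. This gives

$$|\log J(z)-\log J(z')|\le\frac{2\rho}{\ell^7}\cdot\frac{2\ell^5}\rho\,(1+\pi\ell)\le1.\tag{7}$$

For this fixed $F$, and given $T=\tau$ or $T=\tau'$, the vector $x_F$ is irregular with probability at most $e^{-2\ell}$. This follows from Gaussian tails, since Lemma 1 bounds the mean and standard deviation of each of $e_F\cdot x_F$ and $(H_Fx_F)_a/\sigma_a^2$ by $2\ell^2/\rho$ in absolute value. Now

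$$\frac{g_N(\tau)}{g_N(\tau')}=\mathbb E[J(x_F)\mid T=\tau',x_N>0],\qquad\frac{g_N(\tau')}{g_N(\tau)}=\mathbb E[J(x_F)^{-1}\mid T=\tau,x_N>0].$$

In the first expectation $x_F$ is regular with probability at least $1/2$, because $g_N(\tau')\ge e^{-\ell}$. With (7) and $2e<6$, this gives the upper bound. If $g_N(\tau)\ge e^{-\ell}$, the second expectation gives the lower bound in the same way. Otherwise the lower bound is trivial. ∎

**Lemma 5 (Lower bound for every policy).** *For every policy, node $v$ and scale $\Delta$, with $t$ as in (2),*

$$\mathbb E\big[\mathbf 1\{|f_v|\le t\}\,U_{v,\Delta}(S)\big]\lesssim\mathbb P(\hat y_v\ne y_v)+e^{-\ell/2}.$$

*Proof.* Let $N=S\cap B_r$ and $F=S\setminus B_r$. After the policy stops, reveal $x_F$ and whether $|T|\le t$. This can only lower the least achievable error. The set $S$ is determined by the coins and the observed labels, so the posterior is computed as if $S$ were fixed.

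If $v\in S$, or $F$ is not $r$-weak, or $g_N(0)<e^{-\ell}$, then $U_{v,\Delta}(S)\le e^{-\ell}$. Exclude these cases and suppose $|T|\le t$. By Lemma 3 we may assume that $x_F$ is $r$-regular. By (F1),

$$\mathbb P(T<0\mid y_N,x_F,|T|\le t)\ge\mathbb P(T<0\mid x_N>0,x_F,|T|\le t).$$

The prior density of $T$ varies by a factor less than 2 on $[-t,t]$. So the lower bound in (5) shows that the right side is at least a constant times $\frac1t\int_{-t}^0g_N-e^{-\ell}$. The same holds for $T>0$, since $-x_F$ is also regular. Either prediction is therefore wrong with conditional probability $\gtrsim U_{v,\Delta}(S)-e^{-\ell}$. ∎

**Lemma 6 (Retirement by agreement).** *Fix a round with batch $A$. The probability that rule (b) retires $v$ with a wrong label in this round is*

$$\lesssim\mathbb E\big[\mathbf 1\{v\text{ active}\}\,U_{v,\Delta_v}(A)\big]+e^{-\ell/2}.$$

*Proof.* Put $\rho=\Delta_v/\ell$, $r=\Delta_v/\ell^9$ and $\theta=\rho/\ell^7=\ell r$. Let $N_0=S\cap B_r$, $N=S\cap B_\rho$ and $F=S\setminus B_\rho$. Because $r$ is quiet, the second factor of $U_{v,\Delta_v}(S)$ is at least $1/2$. Also $U_{v,\Delta_v}(S)\le U_{v,\Delta_v}(A)$. This settles the case $N_0=\emptyset$, where the first factor is 1.

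Suppose that $N_0\ne\emptyset$ and, by symmetry, that the common label is $+1$. An error with $T<-\theta$ requires $\xi_s>\ell\sigma_s$ for some $s$, which has negligible probability. It remains to bound errors with $T\in[-\theta,0]$. Lemma 3, applied to each of the $m+1$ possible values of $\rho$, lets us assume that $x_F$ is $\rho$-regular. Condition on the history and on $x_F$.

If $g_{N_0}(0)\ge e^{-\ell}$, let $N'=N_0$. Otherwise choose $N'\subset N_0$ with $e^{-\ell}\le g_{N'}(0)<2e^{-\ell}$. Such a set exists because, by (F1), adding a node at most halves $g(0)$.

Take $\tau\in[-\theta,0]$ and $\tau'\in[\theta/2,\theta]$. Gaussian tails give $g_{N'}(\tau')\ge1/2$. By (F1), the extra positive labels on $N\setminus N'$ favor the larger value of $T$. So (5) gives

$$\frac{p_N(x_F\mid\tau)}{p_N(x_F\mid\tau')}\le\frac{p_{N'}(x_F\mid\tau)}{p_{N'}(x_F\mid\tau')}\le12\,g_{N'}(\tau)\le12\,g_{N_0}(\tau)+24e^{-\ell}.$$

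Comparing the posterior mass of $[-\theta,0]$ with that of $[\theta/2,\theta]$ shows that the former is $\lesssim\frac1\theta\int_{-\theta}^0g_{N_0}+e^{-\ell}$. As $g_{N_0}$ is increasing, this average is at most the first factor of $U_{v,\Delta_v}(S)$. ∎

**Lemma 7 (Localization).** *Outside a negligible event, every label assigned from a score is correct, and after every update of $\Delta_v$ we have $|f_v|\le\ell^3\Delta_v$. This bound also holds initially.*

*Proof.* The initial bound is a Gaussian tail. Let $F_j$ be the set formed for $v$ by rule (c) in round $j$, with $F_0=\emptyset$. Put $\kappa_j=\operatorname{cap}(F_j)$. Every $s\in F_{j-1}$ has $\sigma_s\ge\kappa_{j-1}^{-1/2}$, which is at least the scale in round $j$. Hence $F_{j-1}\subset F_j$ and $\kappa_j\ge\ell^2\kappa_{j-1}$.

*Step 1: removing the dependence on nearby labels.* In each round, $F_j$ is the part of $S$ in a suffix of the order by $\sigma$. These suffixes grow, and the rest of $S$ has a common label. Call a sequence of growing suffixes and common labels a *mask*. There are at most $(2n+2)^m\le e^{\ell/10}$ masks.

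For a fixed mask, consider the run that in each round uses the true labels in the prescribed suffix and the prescribed label elsewhere. It chooses $F_j$ using only its coins and the labels on $F_{j-1}$. As long as (c) applies to $v$, the real run coincides with one of these runs. It suffices to prove the probability bounds for a fixed mask.

*Step 2: two estimates.* Fix $j$ and write $F=F_j$, $\kappa=\kappa_j$, $e=e_F$ and $\sigma_*=\min_{s\in F}\sigma_s$. Define

$$\mu(\tau)=\mathbb E[\xi_F\mid\operatorname{sign}(\tau\mathbf 1+\xi_F)=y_F],\qquad\|z\|^2=\sum_{s\in F}e_sz_s^2/\sigma_s^2.$$

The score is $e\cdot\mu(0)$. In a masked run, given $T$, the coins and the labels read, $\xi_F$ is a Gaussian conditioned on a box, with mean $\mu(T)$.

Reveal $T$ and the coins, and then reveal $\xi_{F_1},\xi_{F_2},\dots$ in turn. The sequence $e_{F_i}\cdot\xi_{F_i}$ has conditionally centered Gaussian increments with variances $\kappa_i-\kappa_{i-1}$. Bound each by $\sqrt{2\ell}$ standard deviations. Cauchy–Schwarz gives $|e\cdot\xi_F|\le\sqrt{2m\ell\kappa}$. By (F2), $e\cdot\xi_F$ is within $\sqrt{2\ell\kappa}$ of its posterior mean. Hence

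$$|e\cdot\mu(T)|\le\ell\sqrt\kappa.\tag{8}$$

Now suppose that $\kappa\ge\ell^2\kappa_{j-1}$ and $\sigma_*^2\kappa>\ell^4$. Let $\bar\xi=H_{F_{j-1}}\xi_{F_{j-1}}$. The same argument on increments, together with Lemma 1, gives $\bar\xi_s^2\le2m\ell\,\sigma_s^2(H_{F_{j-1}}\mathbf 1)_s$. Thus

$$\|\bar\xi\|^2\le2m\ell\,\kappa_{j-1}\le\kappa.$$

The matrix $G_{FF}\operatorname{diag}(e)$ is stochastic, so $\gamma\mapsto\|G_{FF}^{1/2}\gamma\|$ is $\sigma_*^{-1}$-Lipschitz. Given the earlier rounds, the residual $\xi_F-\bar\xi_F$ is centered Gaussian with covariance at most $G_{FF}$. By concentration, its norm is at most $\sqrt\kappa+\sqrt{2\ell}/\sigma_*$. Hence $\|\xi_F\|\le3\sqrt\kappa$. Applying (F2) to the posterior, and then Jensen's inequality, gives

$$\|\mu(T)\|\le4\sqrt\kappa.\tag{9}$$

These estimates fail with probability $O(nme^{-\ell})$ per mask. From now on we assume that they hold in the real run, that the score estimates are accurate, and that $|\xi_s|\le\sigma_s\sqrt{2\ell}$ for all $s$.

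*Step 3: the sign of the score.* Let $C(\tau)$ be the covariance of the law defining $\mu(\tau)$. Differentiation gives $\mu'(\tau)=C(\tau)e-\mathbf 1$, which is nonpositive by Lemma 2. If the estimated score exceeds $3\ell\sqrt\kappa$, then $e\cdot\mu(0)>e\cdot\mu(T)$ by (8), so $T>0$. Negative scores are symmetric.

*Step 4: a small score means a small $T$.* Suppose first that $\sigma_*^2\kappa\le\ell^4$. Then $F$ was formed at a label change, so both labels occur in $B_{\sigma_*}$. Hence $|T|\le\sigma_*\sqrt{2\ell}\le\ell^3/(2\sqrt\kappa)$, which suffices.

Otherwise (9) holds. We claim that for $s\in F$,

$$|\tau+\mu_s(\tau)|\le8\sigma_s\quad\Longrightarrow\quad-\mu_s'(\tau)\gtrsim1.\tag{10}$$

Work under the law defining $\mu(\tau)$, with $x=\tau\mathbf 1+\xi$. Apply Lemma 2 to the coordinates other than $s$, with $u$ the negative of column $s$ of $G_{FF}^{-1}$. It shows that $\mathbb E[x_b\mid x_s]$ has slope at most $G_{bs}/\sigma_s^2$. So $\mathbb E[e\cdot x_F\mid x_s]$ has slope at most $\sigma_s^{-2}$, and

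$$(C(\tau)e)_s\le\operatorname{Var}(x_s)/\sigma_s^2.$$

Say $y_s=+1$. The density of $x_s$ is a Gaussian density of variance $\sigma_s^2$ times a log-concave function. By (F2), $x_s=\sigma_sh(\gamma)$ with $\gamma$ standard normal, $h\ge0$ and $0\le h'\le1$. The hypothesis of (10) gives $h(0)\le16$, so $\int_{-32}^0h'\le16$. The Gaussian Poincaré inequality gives $\operatorname{Var}h(\gamma)\le\mathbb Eh'(\gamma)\le1-c$ for an absolute $c>0$. This proves (10).

Say $T>0$, and put $\theta=\min(T,\sigma_*)$. By (9), the nodes with $|\mu_s(T)|\le6\sigma_s$ carry at least half of the mass of $e$. For such a node, either $\mu_s(0)-\mu_s(T)\ge\sigma_s\ge\theta$, or (10) applies throughout $[0,\theta]$. In both cases $\mu_s(0)-\mu_s(T)\gtrsim\theta$. The other nodes contribute nonnegatively, so

$$\theta\kappa\lesssim e\cdot\mu(0)-e\cdot\mu(T).$$

When the scale is updated, the right side is at most $5\ell\sqrt\kappa$. Since $\sigma_*\sqrt\kappa>\ell^2$, this forces $\theta=T\lesssim\ell/\sqrt\kappa$. ∎

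**Lemma 8 (Each batch is cheap).** *In each round, step 1 can be implemented in polynomial time so that its batch $A$ satisfies*

$$\mathbb E[c(A)+\Phi(A)]\lesssim m^2\ell^{21}R_*+m\varepsilon/\ell^2,\qquad\text{where }c(A)=\textstyle\sum_{s\in A}c_s.$$

*Proof.* We first show that a cheap batch exists. Let $\pi_*$ be optimal. Draw $f^\circ$ from the posterior given the algorithm's history. Jointly with that history it has the same law as $f$, so Lemma 7 applies to it.

For each scale $\Delta$, put $\eta=\min(1,\ell^3\Delta)$ and form $\ell^{21}$ fields

$$\tilde f=\sqrt{1-\eta^2}\,f^\circ+\eta f',$$

each with a fresh prior sample $f'$. Run $\pi_*$ on every such field, and let $\tilde A$ be the union of the queried sets over all scales. Each $\tilde f$ has the prior law, so $\mathbb Ec(\tilde A)\le(m+1)\ell^{21}R_*$.

Suppose $|f_v^\circ|\le\ell^3\Delta$, and let $t=\Delta/\ell^{16}$ as in (2). Given $f^\circ$, a field at scale $\Delta$ has $|\tilde f_v|\le t$ with probability $\gtrsim t/\eta\ge\ell^{-19}$. Except with probability $e^{-\ell}$, one of the $\ell^{21}$ fields has this property. Using the first such field and the monotonicity of $U$, we get

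$$\mathbb E[U_{v,\Delta}(\tilde A)\mid f^\circ]\lesssim\ell^{19}\,\mathbb E\big[\mathbf 1\{|\tilde f_v|\le t\}\,U_{v,\Delta}(S_{\pi_*}(\tilde f))\mid f^\circ\big]+e^{-\ell}.$$

Take expectations, apply Lemma 5, and sum over scales and nodes with weights $w_v$. Given the history, the best batch is no worse than $\tilde A$. Thus

$$\mathbb E\min_{A'\subset\mathcal P}[c(A')+\Phi(A')]\lesssim m\ell^{21}R_*+\varepsilon/\ell^2.\tag{11}$$

We now analyze the greedy choice. Put $\delta=\varepsilon/\ell^2$. Replace the first factor of (2) by its empirical frequency over polynomially many samples of $(\tau,\xi)$, using the same samples for all sets. By Hoeffding's inequality and a union bound over the $2^n$ sets, all values change by at most $\delta$, except with probability $e^{-\ell}$. Even on that event $c(A)\le1$, since each node costs less than its gain. In the rest of the proof $\Phi$ is the empirical version.

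The first factor of (2) is one minus a coverage function. The second is supermodular by Lemma 1. They are nonnegative and nonincreasing, and they depend on disjoint sets of nodes. So $\Phi$ is nonincreasing and supermodular.

Let $A_*$ minimize $c+\Phi$, and put $Z=c(A_*)+\Phi(A_*)+\delta$. At termination, supermodularity gives $\Phi(A)\le\Phi(A_*)+c(A_*)\le Z$. While $\Phi(A)\ge2Z$, it shows that the best ratio of gain to cost is at least $\Phi(A)/(2Z)$. Every accepted ratio also exceeds 1. Therefore

$$c(A)\le\int_0^1\frac{2Z\,dq}{\max(q,2Z)}\lesssim Z\log(2/\delta)\lesssim mZ.$$

Combine this with (11). ∎

**Theorem 1 (Polylogarithmic bound).** *For every GRF, pool, costs and test weights, Algorithm 1 runs in randomized time polynomial in the input size and $1/\varepsilon$, uses $O(m/\log m)$ batches, and satisfies (3).*

*Proof.* The time and round bounds were shown above. Rule (a) never errs. By Lemmas 6 and 8, the query costs and the errors of rule (b), summed over at most $m$ rounds, are

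$$\lesssim m^3\ell^{21}R_*+\varepsilon/\ell=m^{45}R_*+\varepsilon/\ell.$$

By Lemma 7, outside a negligible event rule (c) errs on $v$ only if $|f_v|\le\ell^32^{-m}$. This has probability at most $\ell^32^{-m}$. For large $C_0$ the additive terms total at most $\varepsilon$. ∎

## 4 Extension to a Single Batch

When all queries are fixed in advance, as in [1], the relation between variance and classification error is sharper. Fix $S\not\ni v$ and put $\kappa=\operatorname{cap}(S)$, so that $\operatorname{Var}(f_v\mid f_S)=1/(1+\kappa)$. By the Gaussian orthant formula, the best classifier that sees the real values $f_S$ errs with probability

$$\beta_v(S)=\pi^{-1}\arctan(\kappa^{-1/2}).$$

Set $\beta_v(S)=0$ if $v\in S$.

**Theorem 2 (One bit per query).** *The vote $\hat y_v=\operatorname{sign}\sum_{s\in S}e_S(s)\,\sigma_s\,y_s$, with ties broken at random, errs with probability at most $6\beta_v(S)$.*

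*Proof.* Write $e=e_S$ and $\psi(q)=\mathbb P(|\gamma|\le q)$ for a standard normal $\gamma$. Given $T=\tau>0$, the sum has mean $M(\tau)=\sum_se_s\sigma_s\psi(\tau/\sigma_s)$. The label $y_s$ has variance

$$d_s^2=1-\psi(\tau/\sigma_s)^2\le\exp(-\tau^2/2\sigma_s^2).$$

By Gebelein's inequality [18], functions of two jointly Gaussian variables have absolute correlation at most that of the variables. Since $G_{SS}e=\mathbf 1$, the conditional variance of the sum is at most

$$\sum_{s,b}e_se_bG_{sb}d_sd_b\le\sum_se_sd_s^2\le\sqrt{\pi/2}\,M'(\tau).$$

The conditional error is at most $1/2$ by symmetry and monotonicity. It is at most $\sqrt{\pi/2}\,M'/M^2$ by Chebyshev's inequality.

Use the first bound below $\tau_0=1.5/\sqrt\kappa$ and the second above it. As $\sigma_s\ge\kappa^{-1/2}$ and $\psi$ is concave, $M(\tau_0)\ge\psi(1.5)\sqrt\kappa$. The total error is therefore at most

$$\frac{\tau_0}{\sqrt{2\pi}}+\frac1{M(\tau_0)}\le\frac{1.76}{\sqrt\kappa}.$$

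Finally, $\min(1/2,\,1.76q)\le(6/\pi)\arctan q$ for all $q\ge0$. ∎

Thus the Bayes error of a batch of binary labels lies between $\sum_vw_v\beta_v(S)$ and six times that value. Up to constants, this is a sum of normalized posterior standard deviations, whereas V-optimality sums variances.

## 5 Examples

Take a star with $n$ leaves, whose values are $f_s=f_0+\sigma\gamma_s$ for independent standard normals $f_0,\gamma_1,\dots,\gamma_n$. The leaves form the pool. Each has cost $c$ and test weight $1/n$.

*One batch is not enough.* Let $\sigma=n^{-1/2}$ and $c=n^{-3/2}$. A leaf outside a fixed batch is misclassified with probability $\Omega(\sigma)$, even if $f_0$ is known. So every single batch has risk $\Omega(cn)$.

Instead, query $\lceil\sqrt n\rceil$ leaves and query the rest only if these disagree. Two labels occur in the star with probability $O(\sigma\sqrt{\log n})$. By exchangeability, a given leaf differs from a unanimous sample with probability $O(\sigma\sqrt{\log n}/\sqrt n)$. The risk is $O(c\sqrt{n\log n})$.

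*Real values are not a valid benchmark.* Let $\sigma=1/n$ and $c=n^{-4}$. With real-valued answers, query one leaf and query the rest only if its value is within a large multiple of $\sigma\sqrt{\log n}$ of zero. This has risk $O(c\sqrt{\log n})$.

With binary answers, consider a deterministic policy on the all-positive labeling, which has constant probability. A given leaf is the only negative one with probability $\Omega(\sigma/(n\sqrt{\log n}))$. If the policy does not query that leaf, it cannot distinguish these two labelings. Each leaf therefore contributes $\Omega(c)$ whether or not it is queried, and $R_*=\Omega(cn)$.

## 6 Conclusion

We showed that active classification with binary labels and 0/1 loss (1) has a polylogarithmic approximation (3) on every GRF, against the optimal fully sequential policy. The criterion (2) bounds the error of every policy from below (Lemma 5), and minimizing it greedily in few batches nearly attains the optimum (Theorem 1). For a single batch, binary labels lose only a constant factor against real values (Theorem 2).

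The exponent in (3) is far too large for practical use, and we do not know whether a constant factor is possible. The proof uses two classes and a centered prior. More classes, nonzero prior means, and the survey loss of [1] with binary labels remain open.
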